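# Distributed Detection in Multi-Modal Sensor Networks without Rank Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-object detection over a sensor network (SNET) in which a multi-modal sensor transmits only to announce a detection. The Benjamini-Hochberg (BH) procedure controls the false discovery rate (FDR) in this setting, but it rank orders the observations, and the best ordering depends on the object signature. We show that the network can dispense with both the signature and the ordering. Each announcement releases a fixed quantity of null probability at the announced observation. This mass spreads under the Ornstein-Uhlenbeck diffusion as a sandpile, and a sensor announces once its own observation is covered. The procedure is deterministic, fits no model and has no tuning parameter. It controls the FDR for every network size, and its outcome does not depend on the order of the messages. In large networks its detection region converges to the solution of a free boundary problem. If the signals share an unknown direction, or are isotropic in an unknown subspace, that solution is exactly the Neyman-Pearson region. The decisions then agree asymptotically with those of the centralized BH procedure with known likelihood ratio. We also show that arbitrary learning from announcements can inflate the FDR, contrary to an earlier claim.

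## 1 Introduction

Transmission accounts for much of the energy spent by a sensor network (SNET). When each object is seen by only a few sensors, one would like those sensors to speak and the others to remain silent, while false alarms stay under control.

Ermis and Saligrama [5] met this requirement with the BH procedure [2]. Each sensor reduces its multi-modal observation to a scalar statistic, and announces a detection when the statistic falls below a threshold that rises with the number of earlier announcements. They showed that the best reduction is the null tail probability of the likelihood ratio. Computing it requires the object signature, that is, the relative strength of the signal across modalities.

The signature is often unknown, but the announced observations carry information about it. We therefore ask whether there is a single rule for responding to announcements that retains the FDR guarantee and arrives at the likelihood ratio decisions, whatever the signature.

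We give such a rule. With $m$ sensors and FDR level $\gamma$, each announcement in the scheme of [5] adds null probability $\gamma/m$ to the detection region. The ordering serves only to decide where this probability goes. We instead release it at the announced observation and let it diffuse until it finds room. The Ornstein-Uhlenbeck diffusion preserves functions of any one linear combination of the modalities, and for this reason the growing region becomes a half-space facing the signature.

The paper is organized as follows. Section 2 discusses existing strategies and our contributions, and Section 3 gives the model. Section 4 constructs the detection regions. Section 5 presents the algorithm and the main results. Section 6 treats robustness and adaptation to the object density, and Section 7 concludes.

## 2 Discussion of Existing Strategies and Contributions

Sensor $s$ observes $X_s\in\mathbb R^d$. After local whitening, its null distribution is $\mu=N(0,I_d)$. Of the $m$ sensors, $m_0$ are null and $m_1$ observe an object. A procedure makes $R$ detections, of which $V$ are false, and $FDR=E\{V/\max(R,1)\}$. We fix $\gamma\in(0,1)$.

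A *transformation* is a map $\chi:\mathbb R^d\to[0,1]$ that is uniformly distributed under $\mu$. The centralized BH procedure finds the largest $R$ such that at least $R$ sensors have $\chi(X_s)\le\gamma R/m$, and declares those sensors.

### 2.1 Fixed Transformations: Non-Adaptive Strategies

Without the signature one may use the radial transformation, or the nested regions of Chi [3]. Every fixed choice loses its worst-case power as modalities are added.

**Theorem 2.1** *Let the $X_s$ be independent with law $\pi_0\mu+(1-\pi_0)N(b\omega,I_d)$. For any transformations $\chi_m$ there are unit vectors $\omega=\omega_m$ for which the BH procedure satisfies*
$$R/m\le(1-\gamma)^{-1}\big(e^{b^2}/d\big)^{1/3}+o_P(1).$$

Proof: See appendix. ∎

### 2.2 Adaptive Strategies

A transformation can be learned with finite-sample FDR control by mixing the data with null samples, as in BONuS [13] and AdaDetect [14]. These methods read all the observations, including those of sensors that detect nothing. One may also reserve a pilot group of sensors for fitting. This requires an estimator and separate stages, and the decisions depend on the split.

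The closest work is that of Alishahi, Ehyaei and Shojaie [1]. They proposed starting from the exterior of a large ball and enlarging the region using only observations already declared, by means of a kernel density estimate. Call a scheme *nested* if it enlarges its region in any manner determined by past announcements, and stops when the null probability reaches $\gamma(k+1)/m$, where $k$ is the current count. Theorem 3 of [1] asserts FDR control for arbitrary growth of this kind. That assertion fails.

**Theorem 2.2** *Over nested schemes and networks with independent observations, the supremum of the FDR is at least*
$$\sum_{k\ge1}\frac{e^{-\gamma(k-1)}(1-e^{-\gamma})}{k+1}.$$
*This exceeds $0.16$ at $\gamma=0.1$ and is asymptotic to $\gamma\ln(1/\gamma)$ as $\gamma\to0$.*

Proof: See appendix, which also covers the stopping convention of [1]. ∎

The argument in [1] treats the number of true detections at each volume as a fixed function. In fact a false announcement can steer the region away from later true ones.

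### 2.3 Contributions

First, we restore FDR control by requiring that additional announcements never remove any part of the region. Related monotonicity conditions appear in sequential rejection [9] and online testing [11]. The requirement is severe, since a half-space with a re-estimated direction violates it.

Second, we construct a rule that meets the requirement and still finds the Neyman-Pearson region. This is our main result. The growth operation is partial balayage [10], the continuum form of the Diaconis-Fulton sum [4] and of the divisible sandpile [12], and it is related to Rost's filling scheme [15]. To our knowledge, its use in testing is new, as is the limit theorem in which the region itself activates the sources.

Third, we determine the limiting region for every signal distribution of finite power. We also show that no monotone rule attains the likelihood ratio region for all such distributions.

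## 3 Setup

We use the broadcast model of [5], except that an announcement contains the sensor's observation. The communication cost is the number of announcements.

For the finite-sample results we assume only that each null observation has law $\mu$ and is independent of the collection of all other observations. The remaining observations are arbitrary.

For results on power we use the **random signal model**. Here $X_s$ is the sum of a signal $\theta_s$ and independent noise of law $\mu$, and the sensors are i.i.d. We assume $E|\theta|^2<\infty$ and $\pi_0=\Pr\{\theta=0\}<1$. The law of $\theta$ is unknown. This law and $d$ stay fixed as $m\to\infty$. The law $F$ of an observation has density
$$f(x)=E\,e^{\theta\cdot x-|\theta|^2/2}$$
with respect to $\mu$. The function $f$ is finite, convex and nonconstant, and $\inf f\le1$. Hence
$$\Omega=\{x:\gamma f(x)>1\}$$
is open and nonempty, and $\mu\{\gamma f=1\}=0$.

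The *oracle* is the centralized BH procedure with the transformation of [5], namely $\chi(x)=\mu\{f>f(x)\}$. Its limiting region is the level set $C=\{f>\lambda\}$ for which $\mu(C)=\gamma F(C)>0$.

A *rule* assigns a set $A(T)\subset\mathbb R^d$ to every finite multiset $T$ of observations, in a jointly measurable way. We call it a **monotone rule** if
$$T\subset T'\ \Rightarrow\ A(T)\subset A(T'),\qquad\qquad \mu(A(T))\le\gamma(|T|+1)/m.\tag{1}$$
The first-crossing BH procedure is the case $A(T)=\{\chi\le\gamma(|T|+1)/m\}$.

## 4 Proposed Detection Regions

Let $L=\Delta-x\cdot\nabla$ be the Ornstein-Uhlenbeck generator. We identify a function with the measure having that density with respect to $\mu$. For $u\in L^1(\mu)$ and a finite signed measure $\eta$, we write $-Lu=\eta$ if $-\int uL\psi\,d\mu=\int\psi\,d\eta$ for all $\psi\in C_c^\infty$.

**Theorem 4.1** *Let $\nu$ be a positive measure with total mass $|\nu|<1$ and finite second moment. There is a function $0\le a\le1$, unique a.e., for which some $u\in L^1(\mu)$ satisfies*
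$$u\ge0,\qquad -Lu=\nu-a,\qquad a=1\ \text{ on }\{u>0\}.\tag{2}$$
*Write $a=\mathrm{Bal}(\nu)$. Then:*

*(a) $\int a\,d\mu=|\nu|$.*

*(b) If $\nu\le\nu'$, then $\mathrm{Bal}(\nu)\le\mathrm{Bal}(\nu')$.*

*(c) If $\nu$ consists of finitely many atoms and a locally bounded density $g$, then $a=g$ a.e. on $\{u=0\}$.*

*(d) If $\nu_j\to\nu$ weakly with bounded second moments, then $\mathrm{Bal}(\nu_j)\to\mathrm{Bal}(\nu)$ weakly in $L^2(\mu)$.*

Proof: See appendix. ∎

Informally, the mass $\nu$ diffuses and settles subject to the capacity $\mu$. The settled density is $a$, and $u$ records the time spent at each point. The proof obtains $a$ from a convex quadratic program.

**The Diffusion Rule:** Let $A_0=\{|x|>r_m\}$, where $\mu(A_0)=\gamma/(m+1)$. Put
$$\nu_T=1_{A_0}+w\sum_{x\in T}\delta_x,\qquad w=\gamma/m.\tag{3}$$
By (c), $\mathrm{Bal}(\nu_T)$ is the indicator of $A_0\cup\{u>0\}$. Define $A(T)$ as the set of Lebesgue density points of this set. If $|\nu_T|\ge1$, put $A(T)=\mathbb R^d$.

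Parts (a) and (b) give (1). Part (d) gives joint measurability, since averages of $\mathrm{Bal}(\nu_T)$ over balls are continuous in $T$ and in the center. Thus the diffusion rule is a monotone rule.

## 5 Distributed Detection Algorithm

**Distributed Algorithm:** Start with $T$ empty.

1. Any sensor that has not announced and has $X_s\in A(T)$ declares a detection and broadcasts $X_s$.
2. The broadcast observations are added to $T$.
3. Repeat until no sensor is eligible.

Let $S$ be the final set of declared sensors, so that $R=|S|$ is also the number of messages. For a set $C$ of sensors, $A(C)$ denotes the region generated by their observations. Call $C$ *closed* if $X_s\notin A(C)$ for every $s\notin C$.

**Theorem 5.1** *For any monotone rule, $S$ is the smallest closed set, whatever the order of announcements. Moreover,*
$$FDR\le\gamma\,\frac{m_0}{m},\qquad E(R)\le\frac{m_1+\gamma}{1-\gamma}.$$

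Proof: If the current set lies in a closed set $C$, then the next announcer has $X_s\in A(C)$ and so belongs to $C$. The final set is itself closed. This proves the first claim.

Fix a null sensor $s$, and run the other sensors to completion first. Suppose they make $k_s$ announcements and reach a region of null probability $v_s\le\gamma(k_s+1)/m$. Given the other observations, $s$ is declared with probability $v_s$. If it is declared then $R\ge k_s+1$, and otherwise $R=k_s$. Hence
$$E\{1_{s\in S}/\max(R,1)\}\le E\{v_s/(k_s+1)\}\le\gamma/m.$$
Summing over the null sensors bounds the FDR. Also $E(V)=\sum_sE(v_s)\le\gamma(E(R)+1)$ and $R\le m_1+V$, which bounds $E(R)$. ∎

### 5.1 Centralized Performance without the Signature

**Theorem 5.2** *Assume the random signal model. Up to null sets, there is exactly one set $A^*\supset\Omega$ for which some $u\in L^1(\mu)$ satisfies*
$$u\ge0,\qquad u=0\ \text{ off }A^*,\qquad Lu=(1-\gamma f)1_{A^*}.\tag{4}$$
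*Let $S^*=\{s:X_s\in A^*\}$. For the diffusion rule, in probability,*
$$\mu(A(S)\,\triangle\,A^*)\to0,\qquad |S\,\triangle\,S^*|/m\to0.\tag{5}$$
*The same holds if (3) uses any weight with $mw\to\gamma$ and any radius for which $m\mu(A_0)$ has a finite positive limit.*

Proof: See appendix. ∎

The main difficulty is that the region starts with probability of order $1/m$, far out in the tail. We must show that it does not stall on its way to macroscopic size.

**Corollary 5.3** *Suppose that either*

*(i) $\theta$ takes values in a ray $\{\beta\omega:\beta\ge0\}$ with $|\omega|=1$, or*

*(ii) $\theta$ takes values in a subspace, and its law is invariant under the orthogonal maps of that subspace.*

*Then $A^*$ is the oracle's limiting region. The diffusion rule and the oracle make the same decision at all but $o_P(m)$ sensors.*

Case (i) describes one signature received with an arbitrary distribution of amplitudes. Case (ii) includes a common increase of variance in an unknown subset of the modalities.

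Proof: Let $z=\omega\cdot x$ in case (i). In case (ii), let $z$ be the length of the projection of $x$ on the subspace. Then $f=g(z)$ with $g$ continuous, strictly increasing and unbounded. Let $q$ be the normal or chi density of $z$ under $\mu$. On functions of $z$ the generator acts as $Lu=(qu')'/q$.

Put $Q(y)=\int_y^\infty(\gamma g-1)q$. This function starts at $\gamma-1<0$, increases while $\gamma g<1$, and then decreases to zero. It therefore has a single root $z^*$, it is positive beyond $z^*$, and $\Omega\subset\{z>z^*\}$. Define
$$u=1_{\{z>z^*\}}\int_{z^*}^{z}\frac{Q(y)}{q(y)}\,dy.$$
Then $u\ge0$ is continuously differentiable, and $Lu=(1-\gamma g)1_{\{z>z^*\}}$. Moreover,
$$\int u\,d\mu=\int_{z^*}^\infty Q(y)\,\frac{\mu\{z>y\}}{q(y)}\,dy<\infty,$$
because the ratio is bounded and $Q(y)\le F\{z>y\}$. By uniqueness, $A^*=\{z>z^*\}$.

The sign pattern of $Q$ says that $\gamma F\{\chi\le t\}-t$ is positive for $0<t<\mu(A^*)$ and negative for larger $t$. By the Glivenko-Cantelli theorem, the oracle's threshold tends to $\mu(A^*)$. Its detections thus differ from $S^*$ at $o_P(m)$ sensors. ∎

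In contrast to Theorem 2.1, the limiting power in case (i) does not depend on $d$. For a numerical comparison, take the setting of [5] with signature $(1.5,1.5,1.5)$, object density $0.1$ and $\gamma=0.1$. Solving $\mu(C)=\gamma F(C)$ gives a limiting detection rate of about $0.53$ for the half-space, against about $0.17$ for the radial transformation.

### 5.2 Several Object Types

With several signatures, $A^*$ need not be a level set of $f$. The following guarantees remain.

**Corollary 5.4** *In the random signal model:*

*(a) $V/R\to\pi_0\gamma$ in probability.*

*(b) If $\theta$ lies in a subspace, then $A^*$ is the cylinder over the limiting region for the observations projected on that subspace.*

*(c) Let $S'$ be the BH detections at a level $\gamma'<\gamma$ for any fixed transformation, including the oracle's. Then $|S'\setminus S|\le(\gamma'/\gamma)|S'|+o_P(m)$.*

Proof: (a) Equation (4) says that $\mathrm{Bal}(\gamma f1_{A^*})=1_{A^*}$, so $\mu(A^*)=\gamma F(A^*)$. Now use (5).

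(b) The solution of (4) on the subspace, composed with the projection, solves (4) on $\mathbb R^d$.

(c) By (5), only $o_P(m)$ undeclared observations lie in $\Omega$. For every $t$ we have $F(\{\chi\le t\}\setminus\Omega)\le t/\gamma$. Apply the Glivenko-Cantelli theorem to these nested sets and take $t=\gamma'|S'|/m$. ∎

Some loss is unavoidable for monotone rules.

**Theorem 5.5** *Let $d\ge2$ and $\gamma<1/2$. No sequence of monotone rules converges to the oracle's limiting region, in the sense of (5), for every law of $\theta$ with two nonzero values.*

Proof: See appendix. ∎

## 6 Robustness Properties and Unknown Object Density

The error guarantee survives lost messages, as well as the multiplicative perturbations considered in [5].

**Theorem 6.1** *Let each null law be at most $(1+\epsilon)\mu$. Suppose sensor $s$ hears only a set $N_s$ of sensors, where these sets are independent of the observations. Then any monotone rule has $FDR\le(1+\epsilon)\gamma m_0/m$.*

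Proof: Condition on the sets. Sensor $s$ uses the region $A(C\cap N_s)$, which increases with the declared set $C$. The proof of Theorem 5.1 applies with $v_s\le(1+\epsilon)\gamma(k_s+1)/m$. ∎

Ermis and Saligrama observed in simulations that adjusting the threshold to the estimated object density improves detection. Here such an adjustment comes with a guarantee, through the constants of Gavrilov, Benjamini and Sarkar [7].

**Theorem 6.2** *In (3), use the weight $w_k=\gamma/(m-k+\gamma(k+1))$ when $|T|=k\le m$. Then:*

*(a) $FDR\le\gamma$.*

*(b) Assume a case of Corollary 5.3, and let $\gamma<\gamma'<\gamma/(1-(1-\gamma)F(A^*))$. The algorithm makes all but $o_P(m)$ of the detections of the oracle at level $\gamma'$. Its limiting power therefore strictly exceeds that of the oracle at level $\gamma$.*

Proof: (a) The weights increase with $k$, so the regions increase with $T$, and $S$ is again the smallest closed set. In the notation of Theorem 5.1, $v_s\le(k_s+1)w_{k_s}$. Equivalently,
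$$\frac{v_s}{k_s+1}\le\gamma\,\frac{1-v_s}{m-k_s}.$$
The right side is the conditional expectation of $\gamma1_{s\notin S}/\max(m-R,1)$. These variables sum over $s$ to at most $\gamma$.

(b) Since $w_k\ge\gamma/(m+1)$, the set $S$ is closed for the constant weight $\gamma/(m+1)$. Theorem 5.2 gives $R/m\ge F(A^*)-o_P(1)$. Hence $w_R\ge\gamma'/m$ with probability tending to one. On that event $S$ is closed for the weight $\gamma'/m$, so it contains the outcome for that weight. Apply Theorem 5.2 and Corollary 5.3 at level $\gamma'$. ∎

## 7 Conclusion

We showed that first-crossing detection needs only a region that grows monotonically with the announcements. Growth by diffusion supplies such a region and recovers the likelihood ratio decisions for an unknown signature. Only declared sensors transmit, and the expected number of messages is bounded in terms of $m_1$ and $\gamma$ alone.

The price is that a message carries $d$ numbers and each update solves a convex problem over functions on $\mathbb R^d$. The power results assume fixed dimension and fixed object density. We have not obtained a rate of convergence.

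## Appendix

### Proof of Theorem 2.1

Let $G_j$ be the distribution function of $\chi_m(X_s)$ when $\omega$ is the $j$th coordinate vector, and put $\Delta_j=\sup_t(G_j(t)-t)$. The functions $e^{bx_j-b^2/2}-1$ are centered and orthogonal in $L^2(\mu)$, with squared norm $e^{b^2}-1$. Bessel's inequality, applied to $1_{\{\chi_m\le t\}}-t$, gives
$$\sum_j(G_j(t)-t)^2\le e^{b^2}t(1-t).$$
Since $G_j$ is nondecreasing, $\int_0^1(G_j(t)-t)^2dt\ge\Delta_j^3/3$. So some $j$ has $\Delta_j^3\le e^{b^2}/d$. For that $j$, the Dvoretzky-Kiefer-Wolfowitz inequality yields
$$R/m\le G_j(\gamma R/m)+o_P(1)\le\gamma R/m+\Delta_j+o_P(1).\qquad∎$$

### Proof of Theorem 2.2

Take disjoint cells $C_1,\dots,C_{m_1}$, each of null probability $\gamma/m$, and let the $j$th non-null observation have law $\mu(\cdot\mid C_j)$. The scheme covers the cells in order for as long as each produces exactly one announcement. Once a cell produces more than one, or the cells run out, it grows only outside the cells.

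If $C_k$ is the first cell containing a null observation, there are exactly $k$ true detections, so $V/R\ge1/(k+1)$. As $m\to\infty$ with $m_1$ fixed, the probability of this event tends to $e^{-\gamma(k-1)}(1-e^{-\gamma})$. Now let $m_1\to\infty$. With $p=e^{-\gamma}$ the sum equals $(1-p)p^{-2}(-\ln(1-p)-p)$, which gives the remaining claims.

The rule in [1] stops at volume $\gamma k/m$ and must be started at a positive volume. Start it with $C_1$ and place a second non-null observation there. The denominator becomes $k+2$. The sum then exceeds $0.13$ at $\gamma=0.1$ and has the same asymptotics. ∎

### Proof of Theorem 4.1

Let $Z_t$ be the diffusion generated by $L$. Write $P_t\eta$ for the density at time $t$, with respect to $\mu$, when the initial measure is $\eta$. The semigroup $P_t$ is symmetric, and it is contractive and strongly continuous on $L^1(\mu)$. Its only invariant functions are the constants. The equation $-Lu=\eta$ is equivalent to
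$$u-P_tu=\int_0^tP_s\eta\,ds\quad\text{for all }t>0.\tag{6}$$
Indeed, the weak equation extends to Schwartz test functions, and testing with $P_s\psi$ and integrating in $s$ gives (6). Conversely, test (6) with $\psi$, divide by $t$ and let $t\to0$. Integrating (6) shows that $\eta$ has total mass zero, which proves (a).

The next lemma is a form of Kato's inequality.

**Lemma A.1** *Let $b\ge0$ be bounded and let $\nu\le\nu'$ be finite measures. Suppose $-Lu=\nu-ba$, where $0\le u\in L^1(\mu)$, $0\le a\le1$, and $a=1$ on $\{u>0\}$. Suppose $(u',a',\nu')$ satisfies the same conditions. Then $ba\le ba'$ a.e.*

Proof: Put $v=u-u'$ and $D=\{v>0\}\cup\{v=0,\ a>a'\}$. Then
$$\int_DP_tv\,d\mu\le\int v_+\,d\mu=\int_Dv\,d\mu.$$
By (6), $P_tv-v\ge\int_0^tP_s(b(a-a'))\,ds$. Integrating over $D$, dividing by $t$ and letting $t\to0$ gives $\int_Db(a-a')\,d\mu\le0$. But $a=1$ on $\{v>0\}$ and $a'=1$ on $\{v<0\}$. So this integral equals $\int b(a-a')_+\,d\mu$. ∎

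Taking $b=1$ proves uniqueness and (b).

*Existence.* We may assume $|\nu|>0$. Pinsker's inequality gives $\|P_t\delta_x-1\|_1\le C(1+|x|)e^{-t}$. Hence
$$U\delta_x=\int_0^\infty(P_t\delta_x-1)\,dt$$
is a continuous $L^1(\mu)$-valued function of $x$ with at most linear growth. Put $U\eta=\int U\delta_x\,\eta(dx)$. By (6), $-LU\eta=\eta$ whenever $\eta$ has total mass zero. On $L^2(\mu)$, the operator $U$ is bounded, symmetric and nonnegative.

Write $\langle\cdot,\cdot\rangle$ for the pairing under $\mu$, and minimize
$$\tfrac12\langle a,Ua\rangle-\langle a,U\nu\rangle\quad\text{over}\quad K=\Big\{0\le a\le1,\ \int a\,d\mu=|\nu|\Big\}.$$
The set $K$ is weakly compact in $L^2(\mu)$, and the objective is weakly lower semicontinuous on it. A minimizer $a$ maximizes $\langle\,\cdot\,,U(\nu-a)\rangle$ over $K$. By the Neyman-Pearson lemma, there is a constant $c$ such that, with $u=U(\nu-a)-c$, we have $a=1$ on $\{u>0\}$ and $a=0$ on $D=\{u<0\}$.

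It remains to show that $v=(-u)_+$ vanishes. On $D$ we have $P_tv-v\ge u-P_tu$, and off $D$ we have $P_tv-v\ge0$. So (6) gives
$$P_tv-v\ge-1_D\int_0^tP_sa\,ds.$$
The right side has $L^1$ norm $o(t)$, because $a=0$ on $D$. The left side has integral zero, so $\|P_tv-v\|_1=o(t)$. Consequently $\|P_tv-v\|_1\le k\|P_{t/k}v-v\|_1\to0$ as $k\to\infty$, and $v$ is constant. A positive constant would force $a=0$, contradicting $|\nu|>0$.

*(c)* Away from the atoms, $Lu$ is locally bounded, so $u\in H^2_{loc}$ there by elliptic regularity [6, Ch. 6]. Its first and second derivatives vanish a.e. on $\{u=0\}$ [8, Lemma 7.7]. Hence $a-g=Lu=0$ a.e. on that set.

*(d)* Let $(a_j,u_j)$ solve (2) for $\nu_j$, and take any subsequence along which $a_j$ has a weak limit $a$. The continuity and linear growth of $U\delta_x$, together with the moment bound, give $U(\nu_j-a_j)\to U(\nu-a)$ in $L^1(\mu)$.

By (6), $u_j-U(\nu_j-a_j)$ is a constant. These constants are bounded, since $\mu\{u_j=0\}\ge1-|\nu_j|$ stays away from zero. Along a further subsequence, $u_j$ therefore converges in $L^1(\mu)$ to some $u\ge0$. The equation and the identity $\int u_j(1-a_j)\,d\mu=0$ pass to the limit. Thus $a=\mathrm{Bal}(\nu)$. ∎

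### Proof of Theorem 5.2

We begin with a deterministic lemma. It says that mass cannot escape a favorable zone until a fixed volume of that zone has been covered.

**Lemma A.2** *For every component $\Omega'$ of $\Omega$ there are a ball $B'\subset\Omega'$, a number $v_0>0$ and a function $\phi:\mathbb R^d\to[0,1]$, all independent of $m$, such that:*

*(i) $\gamma f\ge32$ wherever $\phi>0$;*

*(ii) $m\int_{A_0}\phi\,dF\to\infty$;*

*(iii) if $\mathrm{Bal}(\nu)=1_A$ and $\mu(A\cap B')\le v_0$, then $\int\phi\,d\nu\le4\int_A\phi\,d\mu$.*

Proof: *Construction.* Choose $y$ with $\gamma f(y)<1$ and a ball inside $\Omega'$. For $x$ in that ball and $\lambda\ge1$, convexity gives
$$f(y+\lambda(x-y))\ge f(y)+\lambda(f(x)-f(y)).$$
These rays stay in $\Omega'$, and $f\to\infty$ uniformly along them. Hence there are a unit vector $\omega$ and constants $\kappa\in(0,1/3)$ and $r_0$ such that the open set
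$$D=\bigcup_{r>r_0}\{x:|x-r\omega|<3\kappa r\}$$
lies in $\Omega'$, with $\gamma f\ge32$ on $D$ and $f\to\infty$ at infinity in $D$.

For $r_1>r_0$, let $B$ be the closed ball with center $r_1\omega$ and radius $2\kappa r_1$. Let $\sigma$ and $\zeta$ be the entrance times of $Z$ into $B$ and $D^c$. Put $\phi(x)=\Pr_x\{\sigma<\zeta\}$. Then (i) holds.

*Proof of (ii).* Write $Z_t=e^{-t}x+W_t$, where $W$ is the diffusion started at zero. The expected maximum of $|W|$ over any unit time interval is at most a constant $M$. For $r\ge r_1$, split $[0,\ln(r/r_1)]$ into unit intervals from its right end. Markov's inequality gives
$$\Pr\{|W_t|>\kappa re^{-t}\text{ for some }t\le\ln(r/r_1)\}\le\sum_{j\ge0}\frac{M}{\kappa r_1e^j}.$$
Fix $r_1$ so that this is at most $1/2$. Outside this event, a path starting within $\kappa r$ of $r\omega$ stays in $D$ and lies in $B$ at time $\ln(r/r_1)$. Therefore $\phi\ge1/2$ on
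$$\{x:|x|\ge r_1,\ |x/|x|-\omega|\le\kappa\}\subset D.$$
For large $m$ this set carries a fixed fraction of $\mu(A_0)$. On its intersection with $A_0$, the infimum of $f$ tends to infinity. This proves (ii).

*A representation.* For (iii), assume $\nu\ne0$ and let $u$ solve (2). For $\epsilon>0$ put $v=u+\epsilon$ and $\rho=1_A/v$, a bounded function. Start $Z$ from the measure $\nu$. Let $\tau$ be the time at which $\int_0^t\rho(Z_s)\,ds$ exceeds an independent unit exponential variable. By ergodicity $\tau$ is finite. We claim that
$$Z_\tau\text{ has density }1_A,\qquad E_\nu\int_0^\tau1\{Z_t\notin A\}\,dt\le\epsilon.\tag{7}$$

Let $G_\lambda$ and $G^\rho_\lambda$ be the resolvents of $Z$ and of $Z$ killed at $\tau$. Since $-Lv=\nu-\rho v$, equation (6) gives $v=G_\lambda(\lambda v+\nu-\rho v)$. The identity $G_\lambda=G_\lambda^\rho+G_\lambda^\rho\,\rho\,G_\lambda$ then gives
$$v=G^\rho_\lambda(\lambda v+\nu)\ge G_\lambda^\rho\nu.$$
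Letting $\lambda\to0$, the occupation density $g$ before $\tau$ satisfies $g\le v$. In particular $g\le\epsilon$ off $A$. The density of $Z_\tau$ is $\rho g\le1_A$, and both sides have mass $|\nu|$. This proves (7).

*Proof of (iii).* The boundary points of a ball are regular for $Z$. So there is a larger concentric closed ball $B'\subset D$ on which $\phi\ge1/2$. Choose $t>0$ such that, from every point of $B$, the probability of leaving $B'$ by time $t$ is at most $1/4$. Let $K$ bound the transition density from $B$ to $B'$ at times in $[t/2,t]$, and set $v_0=1/(4K)$.

Let $H=\{\sigma<\zeta,\ \sigma\le\tau\}$. Then
$$\int\phi\,d\nu=\Pr\nolimits_\nu\{\tau<\sigma<\zeta\}+\Pr\nolimits_\nu(H).$$
By the strong Markov property at $\tau$, the first term is at most $E_\nu[\phi(Z_\tau);\tau<\sigma]$.

Suppose $H$ occurs and $Z_\tau\notin B'$. One possibility is that the path leaves $B'$ during $[\sigma,\sigma+t]$, which has measure at most $\Pr_\nu(H)/4$. Otherwise the path stays in $B'$ during that interval and $\tau>\sigma+t$. Then for each $s\in[t/2,t]$, either $Z_{\sigma+s}\in A\cap B'$, or $Z_{\sigma+s}\notin A$ with $\sigma+s<\tau$. Averaging over $s$ and using (7) bounds the measure of this second possibility by $Kv_0\Pr_\nu(H)+2\epsilon/t$. Hence
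$$E_\nu[\phi(Z_\tau);H]\ge\tfrac12\Pr\nolimits_\nu(H,\ Z_\tau\in B')\ge\tfrac14\Pr\nolimits_\nu(H)-\epsilon/t.$$
Adding the two contributions gives $\int_A\phi\,d\mu=E_\nu\phi(Z_\tau)\ge\frac14\int\phi\,d\nu-\epsilon/t$. Let $\epsilon\to0$. ∎

We now prove the theorem in five steps.

*Step 1: Uniqueness.* If $A^*\supset\Omega$ satisfies (4), then
$$-Lu=(\gamma f-1)_+-(1-\gamma f)_+1_{A^*}.$$
Lemma A.1, applied in both directions with $b=(1-\gamma f)_+$, determines $A^*$ on $\{\gamma f<1\}$. Since $\mu\{\gamma f=1\}=0$, there is at most one solution.

*Step 2: A Poisson network.* Keep the rule, but apply it to a Poisson number of sensors with mean $n$, where $n/m\to1$. The observations form a Poisson process of intensity $nF$. Let $\hat A$ and $\hat\nu$ be the final region and source measure. With probability tending to one, $|\hat\nu|<1$.

Run the algorithm in synchronous rounds. Given the past, the next region is determined, and the observations outside the current region are still Poisson with intensity $nF$. For bounded $h$, the exponential below, evaluated on the successive regions, is therefore a martingale of mean one. Fatou's lemma gives
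$$E\exp\Big\{\sum_{s\in S}h(X_s)-n\int_{\hat A}(e^h-1)\,dF\Big\}\le1.\tag{8}$$
Using $\pm h/\sqrt n$ in place of $h$, we obtain
$$\frac1n\sum_{s\in S}h(X_s)-\int_{\hat A}h\,dF\to0\quad\text{in probability}.\tag{9}$$

*Step 3: The growth does not stall.* Fix a component $\Omega'$ and apply Lemma A.2. For large $m$ we have $nw\ge\gamma/2$. On the event that $|\hat\nu|<1$ and $\mu(\hat A\cap B')\le v_0$, parts (iii) and (i) give
$$\sum_{s\in S}\phi(X_s)\le\frac4w\int_{\hat A}\phi\,d\mu\le\frac n4\int_{\hat A}\phi\,dF.$$
Take $h=-\phi$ in (8) and use $1-e^{-\phi}\ge\phi/2$. On this event the exponent is at least $\frac n4\int_{A_0}\phi\,dF$, which tends to infinity by (ii). By Markov's inequality,
$$\Pr\{\mu(\hat A\cap B')\le v_0\}\to0.\tag{10}$$

*Step 4: Identification of the limit.* Realize all the networks on one i.i.d. sequence of observations. Every subsequence has a further subsequence along which the following hold almost surely:

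- The measures $\hat\nu$ have bounded second moments, and their mass is eventually below one.
- The difference in (9) tends to zero for a countable dense family of $h\in C_c(\mathbb R^d)$.
- For each component of $\Omega$, eventually $\mu(\hat A\cap B')>v_0$.

Fix such an outcome, and let $a$ be a weak limit point of $1_{\hat A}$ in $L^2(\mu)$. Along the corresponding subsequence, $\hat\nu\to\gamma fa$ weakly. Theorem 4.1(d) gives $a=\mathrm{Bal}(\gamma fa)$. Let $u$ be the associated function in (2). By Theorem 4.1(c), $a=\gamma fa$ on $\{u=0\}$, so $a=0$ a.e. there. Thus $a=1_{\{u>0\}}$.

On each component $\Omega'$, the function $u\in H^2_{loc}$ is nonnegative and satisfies $Lu\le0$. It does not vanish identically, since $\int_{B'}a\,d\mu\ge v_0$. By the strong minimum principle [8, Theorem 8.19], $u>0$ on $\Omega'$.

So $\{u>0\}$ contains $\Omega$ and solves (4). This proves that $A^*$ exists, and Step 1 shows that $a=1_{A^*}$. Weak convergence of indicators to an indicator implies convergence in $L^1(\mu)$. Therefore $\mu(\hat A\triangle A^*)\to0$ in probability.

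*Step 5: Exactly $m$ sensors.* Take Poisson networks with means $m\pm m^{2/3}$ and outcomes $S^\pm$. With probability tending to one, the actual network lies between them. Letting the smaller network announce first shows that $S^-\subset S\subset S^+$. The regions are nested in the same way, which proves the first part of (5).

By (9) with $h=1$ and $h=1_{A^*}$,
$$|S|\le mF(A^*)+o_P(m),\qquad|S\cap S^*|\ge mF(A^*)-o_P(m).$$
Since $|S^*|=mF(A^*)+o_P(m)$, the second part follows. ∎

### Proof of Theorem 5.5

Let $e_1,e_2$ be coordinate vectors. Consider two models, indexed by $\pm$, in which $\theta$ is uniform on $\{0,\pm e_1,Me_2\}$ with the corresponding sign. Their densities are $f_\pm=g(\pm x_1)+h(x_2)$, where
$$g(y)=(1+e^{y-1/2})/3,\qquad h(y)=e^{My-M^2/2}/3.$$
By symmetry the oracle regions are $A_\pm=\{f_\pm>\lambda\}$ with a common $\lambda<1/\gamma$, and $\mu(A_\pm)=\gamma F_\pm(A_\pm)$.

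Since $\mu(A_+)\le\gamma$, we have $\lambda\ge g(y_\gamma)$, where $y_\gamma>0$ is the upper $\gamma$ quantile of the normal law. With $c=g(y_\gamma)-g(0)>0$, it follows that
$$\{h>1/\gamma\}\subset A_+\cap A_-\subset\{h>c\}.$$
As $M\to\infty$, $h$ tends to zero in probability under $\mu$, and to infinity under $N(Me_2,I_d)$. We can therefore fix $M$ such that
$$\mu(A_+\cap A_-)<\gamma/4,\qquad\Pr\{\theta=Me_2,\ X\in A_+\cap A_-\}>1/4.$$

Couple the two networks so that sensors with $\theta=Me_2$ have identical observations. Suppose (5) holds in both models, and let $T_\pm$ be the announced observations. Then
$$|T_+\cup T_-|\le m\big(F_+(A_+)+F_-(A_-)-1/4\big)+o_P(m).$$
The set $A(T_+\cup T_-)$ contains both final regions, so (1) gives
$$\mu(A_+\cup A_-)\le\mu(A_+)+\mu(A_-)-\gamma/4.$$
This contradicts the choice of $M$. ∎
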